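# A Complexity Dichotomy for Time-Optimal Control for a Class of ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Time optimal control is considered for a fixed controllable single-input system with rational coefficients, consisting of a double integrator and finitely many undamped oscillators. The states are given in binary and are not restricted in size. The minimal time to the origin can be computed to any number of digits in polynomial time if the frequencies are commensurate. Otherwise this task is polynomial-time equivalent to #P. In the second case it is also #P-hard to evaluate the optimal feedback exactly and, if the terminal state is part of the input, to approximate the minimal time or the number of switchings within any constant factor. The hardness results apply to three unit masses joined by two unit springs.

## 1 Introduction

This paper is concerned with the computational complexity of time optimal control for a class of linear ordinary differential equations. The systems consist of a double integrator and finitely many undamped oscillators, all driven by one bounded input. They are a standard model for slewing a flexible structure [SKM]. For a double integrator alone, or one oscillator alone, the optimal feedback is classical [LM]. Rest-to-rest motion with one flexible mode is treated analytically in [Ke]. With more modes one generally relies on numerical methods.

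Ito and Kunisch [IK] regularize the time optimal problem and give conditions under which a semi-smooth Newton method converges locally superlinearly. Their aim is to reach high accuracy quickly without prior knowledge of the switching structure. This raises two questions: what does an accurate solution intrinsically cost, and how hard is it to find the switching structure? We study both with the system held fixed, so that only the states and the accuracy are input.

The answer depends on an arithmetic property of the frequencies. After preparations in section 2, we show in section 3 that the minimal time to the origin is computable in polynomial time if all frequency ratios are rational. If one ratio is irrational, computing it is polynomial-time equivalent to computing the permanent. This happens although the sublevel sets of the minimal time are convex, the optimal control is unique, and the maximum principle is sufficient.

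Sections 4 and 5 continue with the incommensurate case. In section 4 we prove that it is #P-hard to decide whether the optimal feedback equals $+1$ or $-1$ at a given state. Thus, unless P = NP, no solution of the synthesis problem can be evaluated in polynomial time. In section 5 the terminal state is part of the input. Then even crude approximation is #P-hard, for the minimal time, for the regularized time of [IK], and for the number of switchings. Section 6 applies the results to chains of masses and springs.

These are worst case results. The hard instances have states, and hence horizons, that are exponentially large in the input length. On bounded sets of states the minimal time to the origin is computable in polynomial time. Long horizons alone do not cause the hardness, as the commensurate case shows.

Let us comment on related work. Complexity results in control are surveyed in [BT], and decidability of reachability with bounded inputs is studied in [DP]. Nonnegativity of exponential polynomials is NP-hard when the system is part of the input [BDJB]. Integration of polynomial time functions is as hard as #P, for integrands built to encode a computation [Fr]. For oscillators without an integrator, [FO] doubts that an explicit optimal control can exist and constructs an asymptotically optimal one. That class is not covered here. Asymptotic switching rates are investigated in [DOM]. We know of no earlier hardness result for the time optimal control of a fixed linear system.

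Our reduction starts from the quadratic congruences of Manders and Adleman [MA]. Recovering a count from values of a piecewise power function is in the spirit of [DF], and convex optimization enters through [GLS]. The new step is to construct a switching function whose nearly double zeros encode the solutions of a congruence.

## 2 The time-optimal problem and its reachable sets

Consider the problem

$$
(P)\qquad \min \tau\quad\text{subject to}\quad \dot x=Ax+Bu,\quad |u(t)|\le1,\quad x(0)=x_0,\quad x(\tau)=x_1,
$$

where $A\in\mathbb Q^{n\times n}$ and $B\in\mathbb Q^n$ are fixed. Throughout we assume:

**(H1)** $(A,B)$ is controllable and $\det(zI-A)=z^2\prod_{j=1}^d(z^2+\omega_j^2)$, with $d\ge1$ and $0<\omega_1<\dots<\omega_d$.

The frequencies are called incommensurate if the following condition holds.

**(H2)** At least one of the ratios $\omega_j/\omega_d$ is irrational.

By $c,C$ we denote positive constants depending only on $(A,B)$, and by $\mathbb B$ the Euclidean unit ball. Set $\phi(t)=e^{-At}B$ and $s_q(t)=q^T\phi(t)$. We have $\|e^{-At}\|\le C(1+|t|)$, and $q\mapsto s_q$ is an isomorphism onto the translation invariant space

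$$
\mathcal V=\operatorname{span}\{1,\ t,\ \cos\omega_jt,\ \sin\omega_jt:\ 1\le j\le d\}.
$$

The states which can be steered to the origin in time $\tau$ form the compact convex set $\mathcal C(\tau)=\{\int_0^\tau\phi u\,dt:|u|\le1\}$. Its support function and its support point in direction $q\neq0$ are

$$
h(q,\tau)=\int_0^\tau|s_q|\,dt,\qquad X(q,\tau)=\int_0^\tau\phi\operatorname{sgn}s_q\,dt .
$$

**Lemma 2.1.** *For $q\ne0$, $\tau\ge0$ and $\delta>0$:*

*(a) $s_q$ has at most $C$ zeros in any interval of length one.*

*(b) $\operatorname{meas}\{t\in[0,\tau]:|s_q(t)|\le\delta|q|\}\le C(1+\tau)^2\delta^{1/n}$.*

*(c) $c\min(\tau,\tau^{n+1})\,\mathbb B\subset\mathcal C(\tau)\subset C(1+\tau)^2\,\mathbb B$.*

*Proof.* By controllability, $[0,1]$ splits into at most $C$ intervals on each of which some derivative of $s_q$ of order less than $n$ has modulus at least $c|q|$. Rolle's theorem and divided differences give (a) and (b) on $[0,1]$. The general case follows from $s_q(k+\cdot)=s_{q_k}$, where $|q_k|\ge c|q|/(1+|k|)$.

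The outer inclusion in (c) is clear, and for $\tau\le1$ the inner one follows from (b). For $\tau\ge1$ we have $h(q,\tau)\ge c\sum_{k=0}^{K-1}|q_k|$ with $K=\lfloor\tau\rfloor$. If $a_0+a_1t$ is the affine part of $s_q$, then $|q_k|$ is comparable to the sum of $|a_0+ka_1|$, $|a_1|$ and the trigonometric amplitudes. Summing $a_0=2(a_0+ka_1)-(a_0+2ka_1)$ over $k<K/2$ shows that $\sum_k|a_0+ka_1|\ge K|a_0|/6$. Hence $h(q,\tau)\ge c\tau|q|$. □

By (c) and time reversal, (P) is always solvable. Since the system is normal, the optimal control is unique and has the form $u^*=-\operatorname{sgn}s_q$ with $q\ne0$, see [LM]. We denote the minimal time by $\tau^*$ and the number of switchings by $N^*$.

For $x_1=0$ we write $\tau^*(x_0)$. Every $x\neq0$ equals $X(q,\tau^*(x))$ for some $q\neq0$, and we then call $s_q$ a switching function of $x$. Conversely $\tau^*(X(q,\tau))=\tau$, because $h(q,\cdot)$ is strictly increasing. Moreover $\tau^*(x)\le C(1+|x|)$.

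All inputs are rational and written in binary. To *compute* a real number means to approximate it within a given $2^{-k}$, where $k$ counts towards the input length. Hardness refers to deterministic polynomial time Turing reductions. A polynomial algorithm for a #P-hard problem would imply P = NP.

If an algorithm works with a tolerance $\delta$, we call an error *negligible* if it is at most $2^{\rm poly}\delta^c$, where poly is a polynomial in the input length. Such an error can be made smaller than $2^{-k}$ with $\log(1/\delta)$ polynomially bounded.

We use two facts on the ellipsoid method, [GLS, Theorems 4.3.13 and 3.2.1].

**(E1)** Let $K$ be compact and convex, with $r\mathbb B\subset K\subset R\mathbb B$ for given $r,R>0$. Suppose that an oracle, given $x$ and $\delta$, correctly asserts either $\operatorname{dist}(x,K)\le\delta$ or $x\notin K$. Then the minimum over $K$ of a convex function, given by an evaluation oracle, can be computed in polynomial time.

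**(E2)** Let $K\subset R\mathbb B$ be an unknown ball of radius $r$. Suppose that each query point $x$ of the central cut method is answered with a vector $g\neq0$ such that $g^Tz\le g^Tx$ on $K$. Then the number and the bit length of these queries are polynomially bounded in $|\log r|+|\log R|$.

**Proposition 2.1.** *Each of the functions $\tau^*(\cdot)$ and $h$ can be computed in polynomial time with an oracle for the other, and both with an oracle for #P. Without an oracle, $h(q,\tau)$ and $\tau^*(x)$ can be computed in time polynomial in the input length and in $\tau$, respectively $|x|$.*

*Proof.* On an interval of length one, replace $s_q$ by a rational Taylor polynomial and approximate its real roots. This computes $h$ in time polynomial in $\tau$ and the input length.

Alternatively, approximate $h$ by a Riemann sum with $2^{\rm poly}$ nodes. After rounding and scaling, the terms are nonnegative integers computable in polynomial time. Their sum is a #P function.

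Given $h$, we obtain $\operatorname{dist}(x,\mathcal C(\tau))=\max_{|q|\le1}(q^Tx-h(q,\tau))$ from (E1). Bisection yields $\tau\le\tau^*(x)$ with $\operatorname{dist}(x,\mathcal C(\tau+\delta))\le2\delta$. At time $\tau+\delta$ the state can thus be brought within a negligible distance of the origin. By Lemma 2.1(c), $\tau^*(x)-\tau$ is negligible.

Conversely, let $T\ge1$. An approximation of $\tau^*(x)$ certifies $\tau^*(x)>T$ or $\tau^*(x)\le T+\delta$. In the first case $x\notin\mathcal C(T)$, and in the second $\operatorname{dist}(x,\mathcal C(T))\le CT\delta$. Now (E1) gives $h(q,T)$. □

## 3 The minimal time

**Theorem 3.1.** *Assume (H1). If (H2) fails, then $x\mapsto\tau^*(x)$ can be computed in polynomial time. If (H2) holds, then computing it is #P-hard, and it can be done in polynomial time with an oracle for #P.*

We begin with the incommensurate case. Let $\omega=\omega_d$, and let $\omega'$ be a frequency for which $\omega'/\omega$ is irrational. Put $\mu=(\omega+\omega')/2$ and $\nu=(\omega-\omega')/2$. The functions

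$$
F_2=\frac{\sin\mu t\,\sin\nu t}{\mu\nu},\qquad F_1=\frac{\sin\mu t\cos\nu t}{2\mu}-\frac{\cos\mu t\sin\nu t}{2\nu},\qquad F_0=\cos\mu t\cos\nu t
$$

belong to $\mathcal V$. Set $\bar s(t)=F_2(t+1)$. Since $\mu$ and $\nu$ are algebraic, $\bar s(0)\ne0$.

**Proposition 3.1.** *Assume (H1) and (H2), and fix $\kappa>0$. Computing $h(q,T)$ is #P-hard, even for inputs with $T\ge1$ and*

$$
|s_q-\bar s|\le\kappa\quad\text{on }[0,2T].\tag{3.1}
$$

Two lemmas prepare the proof. The first is the counting form of the construction in [MA].

**Lemma 3.1.** *Given integers $0\le a<m$ and $1\le H\le m/2$, it is #P-hard to find the number $Z$ of integers $\alpha$ with $|\alpha|\le H$ and $\alpha^2\equiv a \pmod m$. One may assume that $m$ exceeds any fixed constant.*

*Proof.* Counting the sign vectors with $\sum_{j=1}^r\pm w_j=0$, for given integers $w_j$, is #P-hard. It is a form of counting subset sums, see [Si].

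Take a power of two $W>\sum|w_j|$. Let $\ell_j$ be the $j$-th odd prime, $K_j$ its least power exceeding $4Wr$, and $K=\prod K_j$. Choose $1\le g_j\le2W$, not divisible by $\ell_j$, such that $n_j=g_jK/K_j\equiv w_j\pmod W$. Then $H=\sum n_j<K/2$.

Since $H\equiv n_j$ is a unit modulo $K_j$, the congruence $\alpha^2\equiv H^2\pmod K$ means that $\alpha\equiv\pm n_j\pmod{K_j}$ for each $j$. Its solutions with $|\alpha|\le H$ are therefore the $2^r$ distinct numbers $\sum\pm n_j$. Such a number is divisible by $W$ exactly if $\sum\pm w_j=0$. Take $m=W^2K$, with $a\equiv H^2\pmod K$ and $a\equiv0\pmod{W^2}$. Increasing $W$ increases $m$. □

From now on $m$ is sufficiently large. The zeros of $F_2$ form two arithmetic progressions. To a pair $(k,l)\in\mathbb Z^2$ we assign the midpoint $p$ and the signed half distance $\theta$ of two zeros:

$$
p-\theta=k\pi/\mu,\qquad p+\theta=l\pi/\nu .
$$

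With $\sigma=(-1)^{k+l}$ and $\varrho=(r^2+\theta^2)^{1/2}$, at the time $t=p+r$ we have

$$
\sigma F_2=r^2-\theta^2+O(\varrho^4),\qquad \sigma F_1=\theta+O(\varrho^3),\qquad \sigma F_0=1+O(\varrho^2).\tag{3.2}
$$

A pair is called even or odd according to the parity of $k+l$. The points $(p,\theta)$ of the even pairs form a lattice $\mathcal L$.

**Lemma 3.2.** *Let $M=m^6$. In time polynomial in $\log m$ one can find a basis $(p_1,\theta_1),(p_2,\theta_2)$ of $\mathcal L$ with*

$$
M\le M|p_2|\le p_1\le(M+1)|p_2|,\qquad M|\theta_2|\le|\theta_1|\le m^{-100},
$$

*and $\Lambda:=(\theta_2/\theta_1-p_2/p_1)^{-1}\in[M,CM^2]$.*

*Proof.* For $(k,l)=(j+j',j-j')$ we have

$$
\theta=\frac{\pi(j\omega'-j'\omega)}{2\mu\nu},\qquad p=\frac{2\pi j+\omega'\theta}{\omega}.
$$

Let $(p,\theta)$ belong to the first convergent $j'/j$ of $\omega'/\omega$ with $j\ge m^{107}$, and $(p',\theta')$ to the preceding one. By Liouville's inequality $\log j\le C\log m$. These two vectors are a basis of $\mathcal L$, and

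$$
0<p'<p\le Cj,\qquad \theta\theta'<0,\qquad |\theta|<|\theta'|\le C/j .
$$

Put $(p_1,\theta_1)=(M+1)(p,\theta)-(p',\theta')$ and $(p_2,\theta_2)=-(p,\theta)$. Then

$$
0<\theta/\theta_1<1/(M+1)<p/p_1<1/M,
$$

so $\Lambda\ge M$. Finally $|\theta_1|\le CM/j$ and $\Lambda=|p_1\theta_1|/\det\mathcal L\le CM^2$. □

*Proof of Proposition 3.1.* **Step 1: the switching function.** Write $\vartheta=|\theta_1|$ and $E=m\Lambda$, so that $m^7\le E\le Cm^{13}$. For any pair put $\zeta=p/p_1$ and $\eta=\theta/\theta_1$. An even pair has coordinates $(\alpha,\beta)\in\mathbb Z^2$ in the basis of Lemma 3.2, and

$$
|\zeta-\alpha|\le|\beta|/M,\qquad|\eta-\alpha|\le|\beta|/M,\qquad \beta=\Lambda(\eta-\zeta).\tag{3.3}
$$

For each $\beta$ at most $2m+1$ values of $\alpha$ give $|\zeta|\le m$. Consequently, for $Y\ge m$,

$$
\#\{(k,l):|\zeta|\le m,\ |\eta|\le Y\}\le CEY.\tag{3.4}
$$

This includes the odd pairs, since doubling makes a pair even.

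Choose an integer $J$ within distance one of $(H+\frac12)p_1/|p_2|$, and set $T_0=J|p_2|-1$. Then $|T_0/p_1-H-\frac12|\le\frac14$. Since $J|\theta_2|\le Cm\vartheta$, we have

$$
F_2(t-T_0)=\bar s(t)+O(m\vartheta)\quad\text{for all }t.\tag{3.5}
$$

For $|\lambda|\le1$ define the following elements of $\mathcal V$:

$$
w=1-\frac{F_1}{E\theta_1},\qquad f_\lambda=\frac{F_2}{\theta_1^2}+\frac{EF_1}{\theta_1}+a-\frac{Et}{p_1}+E^2(1-F_0)-\lambda w .
$$

Let $I(\lambda)=\int_{-T_0}^{T_0}|f_\lambda|\,dt$, and let $\Delta$ be the scaled fifth difference

$$
\Delta I=m^{3/2}\sum_{j=0}^5(-1)^j\binom5j I\Big(\frac{1-j}m\Big).
$$

We shall prove that

$$
\frac{3}{8\vartheta}\,\Delta I=Z+O(1/m).\tag{3.6}
$$

This suffices. Indeed, $\vartheta^2I(\lambda)=h(q,2T_0)$ for $s_q=\vartheta^2f_\lambda(\cdot-T_0)$, and by (3.5) this $s_q$ differs from $\bar s$ by $O(E\vartheta)$ on $[0,4T_0]$. We round $q$ and $T=2T_0$ to polynomially many digits. Five values of $h$ then determine $Z$.

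**Step 2: close pairs of zeros.** Fix a large constant $\gamma\ge2$. Call a pair *close* if $|p|\le T_0$ and $|\eta|\le\gamma E$. By (3.4) there are at most $CE^2$ close pairs. To each we attach the interval of times $t=p+\vartheta\rho$ with $|\rho|\le2\gamma E$. These intervals are disjoint. They do not contain $\pm T_0$, because $F_2$ is even and (3.5) gives $|F_2(\pm T_0)|\ge c$.

On such an interval (3.2) yields

$$
\sigma f_\lambda=\rho^2-D-\lambda v+O(E^4\vartheta).
$$

For even pairs

$$
v=1-\eta/E,\qquad D=\eta^2-a-m\beta=E\zeta-a-E\eta v.\tag{3.7}
$$

For odd pairs $v=-1-\eta/E$ and $D=\eta^2-E\eta+a-E\zeta+2E^2\ge E^2$. In both cases $|v|\le C$, and $\rho^2-D-\lambda v\ge E^2$ at the endpoints. The integral of $|f_\lambda|$ over the interval therefore equals

$$
\int\sigma f_\lambda\,dt+\tfrac83\vartheta\,(D+\lambda v)_+^{3/2}+O(E^5\vartheta^2).
$$

The first term is affine in $\lambda$ and is annihilated by $\Delta$. The errors contribute $O(m^{3/2}E^7\vartheta)=O(1/m)$ to the left side of (3.6). The middle term contributes

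$$
\psi(D,v)=\sum_{j=0}^5(-1)^j\binom5j\big(mD+(1-j)v\big)_+^{3/2}.
$$

The function $\psi$ is locally Lipschitz in $(mD,v)$, and $\psi(0,1)=1$. Estimating termwise if $m|D|\le8|v|$, and by the fifth derivative otherwise, we find

$$
|\psi(D,v)|\le C|v|^{3/2}\min\Big\{1,\Big(\frac{|v|}{m|D|}\Big)^{7/2}\Big\}.\tag{3.8}
$$

**Step 3: summation over the close pairs.** The odd pairs contribute $O(E^{-5})$. We divide the even pairs into three groups.

(i) *$|\beta|\le8m^2$.* By (3.3) such a pair is close exactly if $|\alpha|\le H$. In that case

$$
D=\alpha^2-a-m\beta+O(m^{-3}),\qquad v=1+O(m^{-6}).
$$

Exactly $Z$ of these pairs satisfy $\alpha^2-a=m\beta$, and each of them contributes $1+O(m^{-2})$. For fixed $\alpha$ the other values of $\alpha^2-a-m\beta$ are distinct nonzero integers. By (3.8) they contribute $O(m^{-7/2})$. The total is $Z+O(1/m)$.

(ii) *$\beta<-8m^2$ or $8m^2<\beta\le E\Lambda/4$.* Here $|D|\ge|\beta|/4$. For negative $\beta$ this is clear from (3.7). For positive $\beta$ it follows from

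$$
\eta^2\le2\zeta^2+2\beta^2/\Lambda^2\le2m^2+m\beta/2 .
$$

By (3.8) the total is $O(m^{-5/2})$.

(iii) *$\beta>E\Lambda/4$.* Here $\eta\ge E/5$ and $|E\zeta-a|\le2mE$. If $|v|\ge20m/E$, then $|D|\ge E^2|v|/10$ by (3.7), and these pairs contribute $O(E^{-5})$. Otherwise $|\eta-E|<20m$. This leaves at most $CE$ values of $\beta$, and hence at most $CmE$ pairs. They contribute at most $CmE(m/E)^{3/2}\le C/m$.

**Step 4: the remaining zeros.** Let $I_0(\lambda)$ be the integral of $|f_\lambda|$ over the rest of $[-T_0,T_0]$. Write a time in this set as $p+r$, where $k\pi/\mu$ and $l\pi/\nu$ are the nearest points of the two progressions. Then $\gamma E\vartheta\le\varrho\le C$, and $\varrho$ is comparable to $|\sin\mu t|+|\sin\nu t|$. With constants independent of $\gamma$,

$$
\vartheta^2f_\lambda=F_2+O(\varrho^2/\gamma),\qquad \vartheta^2f_\lambda'=F_2'+O(\varrho/\gamma).
$$

At a zero of $f_\lambda$, one of the two sines is therefore $O(\varrho/\gamma)$, while the other has modulus at least $c\varrho$. For large $\gamma$ this implies $\vartheta^2|f'_\lambda|\ge c\varrho$.

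Thus all these zeros $z$ are simple, and by Step 2 none of them reaches the boundary of the set. Hence $I_0$ is smooth, and

$$
I_0''(\lambda)=2\sum_z\frac{w(z)^2}{|f'_\lambda(z)|}.
$$

Fix $\lambda_0$ and a zero $z$ of $f_{\lambda_0}$, and rescale:

$$
\hat f(y)=(\vartheta/\varrho)^2f_{\lambda_0}(z+\varrho y),\qquad \hat w(y)=(E\vartheta/\varrho)\,w(z+\varrho y).
$$

At $y=0$ these functions and their derivatives of any fixed order are bounded by $C$, and $|\hat f'(0)|\ge c$. Passing from $\lambda_0$ to $\lambda$ subtracts $(\lambda-\lambda_0)\vartheta(E\varrho)^{-1}\hat w$ from $\hat f$. The summand belonging to $z$ is $\varrho E^{-2}\hat w^2/|\hat f'|$. By the implicit function theorem its third derivative in $\lambda$ is at most $C\vartheta E^{-5}(\vartheta/\varrho)^2$ in modulus.

By (3.4) and Lemma 2.1(a), at most $CEY$ zeros have $\varrho\le Y\vartheta$. Dyadic summation over $Y\ge\gamma E$ gives $\sum_z(\vartheta/\varrho)^2\le C$. Hence $|I_0^{(5)}|\le C\vartheta E^{-5}$, and (3.6) follows. □

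The commensurate case rests on a summation lemma.

**Lemma 3.3.** *Let $f$ be a nonconstant rational polynomial, given by the list of all its coefficients, and let $\Psi(z)=\int_0^1|f(t)+z|\,dt$. Then $\sum_{k=0}^{K-1}\Psi(k)$ can be computed in polynomial time, with $K$ given in binary.*

*Proof.* Single values of $\Psi$ are computed by approximating roots. Let $\Sigma$ consist of $-f(0)$, $-f(1)$ and the complex critical values of $-f$.

On a disc with real center which avoids $\Sigma$, the roots of $f+z$ are simple and holomorphic in $z$. Along the real diameter the real roots remain real, keep their order, and do not cross $0$ or $1$. There $\Psi$ is a fixed signed sum of values of the antiderivative of $f+z$, taken at these roots and at $0$ and $1$. Thus $\Psi$ extends holomorphically to the disc. For $|z|\le4K$, Cauchy's root bound shows that the extension is bounded by $2^{\rm poly}$.

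Approximate the points of $\Sigma$ within distance one. Call a block of consecutive integers of diameter $\ell\ge1$ regular if its center is farther than $4\ell$ from all these approximations. Halve $\{0,\dots,K-1\}$ recursively, stopping at regular blocks and singletons. On each level $O(\deg f)$ blocks are halved, so polynomially many blocks result.

On a regular block Cauchy's estimate gives $|\Psi^{(J)}|/J!\le2^{\rm poly}(2\ell)^{-J}$. Interpolation at $J$ equidistant nodes therefore has error at most $2^{{\rm poly}-J}$, and it amplifies errors in the data by at most $J^J$. A polynomially bounded $J$ suffices. The interpolant is summed over the block exactly by the formulas for sums of powers. □

*Proof of Theorem 3.1.* If (H2) holds, combine Propositions 2.1 and 3.1.

Otherwise the oscillators have a common period $\Pi$, and $s_q(t+\Pi)=s_q(t)+b$ with a constant $b$. Choose an integer $K\geq0$ with $0\le\tau-K\Pi\le2\Pi$. Then

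$$
h(q,\tau)=\Pi\sum_{k=0}^{K-1}\int_0^1|s_q(\Pi t)+kb|\,dt+\int_{K\Pi}^\tau|s_q|\,dt .
$$

The last integral is computed as in Proposition 2.1. In the sum we replace, with negligible error, $s_q(\Pi t)$ by a nonconstant rational polynomial and $b$ by a nonzero rational number. After division by $|b|$, Lemma 3.3 applies. Hence $h$ is computable in polynomial time, and by Proposition 2.1 so is $\tau^*$. □

## 4 The optimal feedback

For $x\ne0$ let $\mathsf u(x)=u^*(0+)$ be the first value of the control which steers $x$ to the origin in minimal time.

**Theorem 4.1.** *If (H1) and (H2) hold, then it is #P-hard to decide, for rational $x\neq 0$, whether $\mathsf u(x)=1$.*

We first show that functions near $\bar s$ are determined by their signs. Here $\|\cdot\|_I$ denotes the maximum norm on $I$.

**Lemma 4.1.** *There are $L\ge1$ and $\kappa_0>0$ with the following property. If $I$ is an interval of length $L$, and $s,\tilde s\in\mathcal V$ satisfy $\|s-\bar s\|_I\le\kappa_0$ and $\|\tilde s\|_I\le1$, then*

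$$
\int_I\big(|\tilde s|-\tilde s\operatorname{sgn}s\big)\,dt\ge c\min_{\lambda\ge0}\|\tilde s-\lambda s\|_I^2.\tag{4.1}
$$

*Moreover the zeros of $\bar s$ in $[0,L]$ are simple and interior, and evaluation at these zeros has rank $n-1$ on $\mathcal V$.*

*Proof.* All translates of $\bar s$ lie in the compact family of functions

$$
g=\frac{\sin(\mu t+\varphi_1)\sin(\nu t+\varphi_2)}{\mu\nu}.
$$

Each $g$ has at most one multiple zero, since $\mu/\nu$ is irrational.

Suppose that $\tilde s\in\mathcal V$ vanishes at all large zeros of $g$. Its coefficient of $t$ must vanish, so $\tilde s$ is a sum of exponentials with frequencies in $[-\mu-\nu,\mu+\nu]$. Group these frequencies modulo $2\mu$. By Vandermonde's determinant each group vanishes on the zeros of $\sin(\mu t+\varphi_1)$. Hence $\tilde s$ is this sine times a sum with frequencies in $[-\nu,\nu]$. Repeating the argument shows that $\tilde s$ is a multiple of $g$.

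Thus $g$ has $n-1$ simple positive zeros with independent evaluations. For $s$ near $g$ they persist as zeros $t_j$ of $s$. By compactness they can all be taken in one interval $(0,L)$, with uniform bounds. We enlarge $L$ so that $\bar s(L)\neq0$.

Translate $I$ to $[0,L]$, and let $e$ be the integral in (4.1). Within distance $c|\tilde s(t_j)|$ of $t_j$, the function $\tilde s$ keeps its sign and half its modulus, whereas $s$ changes sign. Hence $e\ge c\,\tilde s(t_j)^2$ for each $j$, and so $\|\tilde s-\lambda s\|_I\le C\sqrt e$ for some real $\lambda$. If $\lambda<0$, then $e\ge c|\lambda|-C\sqrt e$. In that case $|\lambda|\le C\sqrt e$, and we may replace $\lambda$ by zero. □

*Proof of Theorem 4.1.* Let $s=s_q$ satisfy (3.1), with a sufficiently small constant $\kappa$. We compute $h(q,T)$ with an oracle for $\mathsf u$. By Proposition 2.1 we may assume that $T$ is large. On $[0,2T]$ we have $|s|\le C$, and the integral of $|s|$ over each unit interval is at least $c$.

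Unless stated otherwise, switching functions are normalized to have the same norm as $s$ on $[0,2L]$. We denote this norm by $\|\cdot\|$.

**Step 1: localization.** For $S\ge1$ put $|x|_S=|Ax|_\infty+|x|_\infty/S$. The slope of the affine part of $s_{\tilde q}$ is at most $C\|s_{\tilde q}\|_{[0,S]}/S$. Therefore

$$
|\tilde q^Tx|\le C\|s_{\tilde q}\|_{[0,S]}\,|x|_S.
$$

Let $S_0$ be a large constant depending on $\kappa$. Call $x$ *good* if $|x-X(q,S)|_S\le\kappa S$ for some $S\in[S_0,2T]$.

We claim that if $|x-X(q,S)|_S\le2\kappa S$ for such an $S$, then $\tau^*(x)\ge2L$, and every switching function $\tilde s=s_{\tilde q}$ of $x$ satisfies $\|\tilde s-s\|\le C\sqrt\kappa$.

First, $h(q,\tau^*(x))\ge q^Tx\ge h(q,S)-C\kappa S$, so $\tau^*(x)\ge(1-C\kappa)S$. Scale $\tilde s$ for the moment so that $\|\tilde s\|_{[0,S]}=1$. Then

$$
\int_0^S|\tilde s|\,dt\le\tilde q^Tx+C\kappa S\le\int_0^S\tilde s\operatorname{sgn}s\,dt+C\kappa S .
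$$

Hence the first and the last third of $[0,S]$ each contain an interval of length $L$ on which the integral in (4.1) is $O(\kappa)$. On these intervals $\tilde s$ is within $C\sqrt\kappa$ of $\lambda_1s$ and $\lambda_2s$ respectively, with $\lambda_1,\lambda_2\ge0$.

Comparing trigonometric parts gives $|\lambda_1-\lambda_2|\le C\sqrt\kappa$. The affine part of $\tilde s-\lambda_1s$ is then $O(\sqrt\kappa)$ on both intervals, and hence on $[0,S]$. Thus $\|\tilde s-\lambda_1s\|_{[0,S]}\le C\sqrt\kappa$, which proves the claim.

**Step 2: the feedback determines the switching function.** Let $x$ be good. Let $y$ be within distance one of a state reachable from $x$ at a time $t\in[0,L]$. Take the optimal trajectory which starts from $y$ at time $t$, and continue it backwards to time zero with the same switching function. The result is an optimal trajectory whose initial state is within distance $C$ of $x$, so Step 1 applies to it. We call it the extremal through $y$.

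Suppose that two such extremals have distance $e$ at some time $t\in[0,L]$. Let their switching functions be $s_1,s_2$ and their final times $\tau_1\le\tau_2$. By (4.1) on $[L,2L]$,

$$
Ce\ge\int_t^{\tau_2}|s_2|\,dt-\int_t^{\tau_1}s_2\operatorname{sgn}s_1\,dt\ge c\|s_1-s_2\|^2.\tag{4.2}
$$

Enclose the zeros of $\bar s$ in $(0,L)$ in small disjoint intervals $[a_j,b_j]$, listed in increasing order, and put $b_0=0$. For small $\kappa$, each switching function above has one uniformly simple zero inside each interval and no other zero in $[0,L]$.

We construct a trajectory from $x$. Its control equals $-\operatorname{sgn}\bar s$ outside these intervals and switches once in each, at a time $t_j$. Suppose that $t_1,\dots,t_{j-1}$ have been chosen. For $t\in[a_j,b_j]$, compute within $\delta$ the state reached at time $t$ without the $j$-th switching, and query $\mathsf u$ there. The answer is the old control value at $a_j$ and the new one at $b_j$. Bisection gives times $t'<t''\le t'+\delta$ with the old and the new answer, respectively. Set $t_j=t'$.

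Consider the extremals through these two queried states. The switching function of the first, which we call $s^{(j)}$, has its $j$-th zero to the right of $t'$. That of the second has it at or to the left of $t''$. By (4.2) the two functions differ negligibly. Hence the $j$-th zero of $s^{(j)}$ is negligibly far from $t_j$.

It follows that on $[b_{j-1},b_j]$ the constructed trajectory is negligibly far from the extremal belonging to $s^{(j)}$. Apply (4.2) at $b_0,b_1,\dots$. This shows that all $s^{(j)}$ differ negligibly from the switching function $s_{\tilde q}$ of $x$. So all values $s_{\tilde q}(t_j)$ are negligible. By the rank statement in Lemma 4.1, a well conditioned linear system now gives $\tilde q$ with negligible error.

**Step 3: support points.** For $0\le y\le h(q,2T)$ define $\tau(y)$ by $h(q,\tau(y))=y$, and put $\xi(y)=X(q,\tau(y))$. For large $y$ the time $\tau(y)$ is comparable to $y$, and

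$$
|\xi(y')-\xi(y)|_y\le C(1+y'-y)\qquad\text{for }y\le y'\le2y .
$$

Suppose that $\hat x$ is within distance one of $\xi(y_0)$, with $y_0$ large, and let $y_0\le y\le(1+\kappa')y_0$. For a small constant $\kappa'$, the polytope

$$
\{x:\ q^Tx=y,\ |x-\hat x|_{y_0}\le\sqrt{\kappa'}\,y_0\}
$$

consists of good points. It contains the unit ball about $\xi(y)$ in the hyperplane $q^Tx=y$.

Run the central cut method in this hyperplane. A query outside the polytope is answered by a violated inequality. For a query $x$ inside, compute $\tilde q$ by Step 2, and certify either $|\tilde q-q|\le2\delta$ or $|\tilde q-q|\ge\delta$. In the first case stop. In the second case, since $\tau^*(x)\ge\tau(y)$, estimate (4.1) gives

$$
\tilde q^T(x-\xi(y))\ge\int_0^{\tau(y)}\big(|s_{\tilde q}|-s_{\tilde q}\operatorname{sgn}s\big)\,dt\ge c\delta^2 .
$$

A sufficiently accurate approximation of $\tilde q$ then separates $x$ strictly from a ball of radius $c\delta^2$ about $\xi(y)$. By (E2) the method stops in polynomial time.

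At the final point $x=X(\tilde q,\tau)$ we have $|\tilde q-q|\le2\delta$ and $\tau\le C(1+|x|)$. By Lemma 2.1(b), the signs of $s_{\tilde q}$ and $s$ differ on a set of negligible measure in $[0,\tau]$. Hence $x-X(q,\tau)$ and $h(q,\tau)-y$ are negligible. By the same lemma, so is $\tau-\tau(y)$. Thus $x$ approximates $\xi(y)$ with negligible error.

We start at a constant level $y_0$, where $\xi(y_0)$ is found by quadrature. Every higher level is then reached in $O(\log T)$ such steps.

**Step 4: the time.** Let $q^0,q^1$ be the vectors with $s_{q^0}=1$ and $s_{q^1}=t$. Put $z_j=\xi(y+j\delta)-\xi(y+(j-1)\delta)$ for $1\le j\le J$. Here $J$ is odd and more than twice the bound in Lemma 2.1(a).

The corresponding time intervals have negligible total length. On more than half of them, therefore, $s$ has constant sign. For these $j$ we have $|z_j^Tq^0|\ge c\delta$, and $z_j^Tq^1/z_j^Tq^0$ is the midpoint of the time interval. The median of the $J$ quotients thus gives $\tau(y)$ with negligible error, whatever values are assigned to the others.

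We raise the level as in Step 3 until $\tau(y)$ passes $T$, and then bisect in $y$. Since $|y-h(q,T)|\le C|\tau(y)-T|$, this computes $h(q,T)$. The theorem follows from Proposition 3.1. □

## 5 Switching structure and regularization

We now admit a general terminal state. Following [IK], let $(P_\varepsilon)$ be (P) with the cost $\int_0^\tau(1+\frac\varepsilon2u^2)\,dt$, and let $\tau_\varepsilon$ be the final time of any solution. By [IK, Proposition 2.1] and Lemma 2.1(a),

$$
\tau^*\le\tau_\varepsilon\le(1+\varepsilon/2)\tau^*,\qquad N^*\le C(1+\tau^*).\tag{5.1}
$$

**Theorem 5.1.** *Assume (H1) and (H2), and fix $\varepsilon>0$. Let $Q$ be one of $1+N^*$, $1+\tau^*$ and $1+\tau_\varepsilon$. Given $x_0$ and $x_1$, it is #P-hard to find a number between $R^{-1/5}Q$ and $R^{1/5}Q$, where $R=2+|x_0|+|x_1|$. The same holds with any constant factor in place of $R^{1/5}$.*

*Proof.* Roth's theorem [Ro] gives $|j\omega'/\omega-j'|\ge c|j|^{-21/20}$ for all integers $j\ne0$ and $j'$. Hence $\chi(t)=|e^{i\omega t}-1|+|e^{i\omega't}-1|$ satisfies

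$$
\chi(t)\ge c|t|\quad(|t|\le1),\qquad \chi(t)\ge c|t|^{-21/20}\quad(|t|\ge1).\tag{5.2}
$$

It also implies that for $Y\ge2$ the first convergent denominator $j\ge Y$ of $\omega'/\omega$ is at most $CY^{21/20}$. For this $j$ we have $\chi(2\pi j/\omega)\le C/j$.

Let $q$ and $T\ge1$ be given. In each of the two invariant planes of $A$ belonging to $\omega$ and $\omega'$, choose a unit vector orthogonal to $q$. Let $g$ be their sum, which can be computed in polynomial time. Choose an integer $\Omega\ge T+1$ with $\mathcal C(T+1)\subset\Omega\mathbb B$, and put

$$
K=(\mathcal C(T)+\mathbb Rg)\cap\Omega\mathbb B .
$$

The maximum of $q^Tx$ on $K$ is $h(q,T)$. By Proposition 3.1 it suffices to provide the oracle of (E1) for $K$.

Let $|x|\le\Omega$ and $0<\delta<1$. Let $V$ be a sufficiently high fixed power of $\lceil\Omega/\delta\rceil$. Put $\Xi=V^2A^{-1}g$, with the inverse taken on the two planes. Choose rational $x_0$ and $x_1$ within $V^{-4}$ of $(1-\delta)x+\Xi$ and $e^{AT}\Xi$, respectively. Then $R\le CV^2$.

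For $0\le\tau=T+t\le V^2$, the transfer is possible in time $\tau$ exactly if

$$
(1-\delta)x+\Gamma(t)+e(t)\in\mathcal C(T+t),\qquad \Gamma(t)=V^2\int_0^te^{-Ar}g\,dr.\tag{5.3}
$$

Here the rounding error satisfies $|e(t)|\le CV^{-2}$, and $|\Gamma(t)|$ is comparable to $V^2\chi(t)$.

Take $t=2\pi j/\omega$, with $j$ as above and $Y$ a large constant multiple of $V$. The left side of (5.3) then has norm at most $\Omega+1+CV^2/j$. By Lemma 2.1(c) the transfer is possible. Hence $\tau^*\le CV^{21/20}$. Write $t^*=\tau^*-T$. We need three implications.

(i) *If $x\in K$, then $Q\le C(1+\varepsilon)T$.* We have $x+\lambda g\in\mathcal C(T)$ with $|\lambda|\le C\Omega$. So $\mathcal C(T)$ contains the ball of radius $c\delta$ about $(1-\delta)(x+\lambda g)$. Take $t=(1-\delta)\lambda/V^2$. Both $|\Gamma(t)-V^2tg|$ and the Hausdorff distance between $\mathcal C(T+t)$ and $\mathcal C(T)$ are at most $C\Omega^2/V^2$. Comparing support functions proves (5.3). Thus $\tau^*\le T+1$, and (5.1) applies.

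(ii) *If $|t^*|\le1$, then $\operatorname{dist}(x,K)\le2\delta\Omega$.* By (5.2) and (5.3) we have $|t^*|\le C\Omega/V^2$. The estimates in (i) put $(1-\delta)x$ within $C\Omega^2/V^2\le c\delta$ of $\mathcal C(T)+\mathbb Rg$. Hence $(1-\delta)x/(1+\delta)\in K$.

(iii) *If $|t^*|>1$, then $Q\ge cV^{7/8}$.* The component of $\int_0^{\tau^*}\phi u^*\,dt$ in the two planes is at most $C(1+N^*)$, since each constant arc contributes a bounded amount. By (5.2) and (5.3),

$$
C(1+N^*)\ge cV^{2-(21/20)^2}-C\Omega\ge V^{7/8}.
$$

The other two choices of $Q$ follow from (5.1).

The approximation of $Q$ is below $V^{9/20}$ in case (i) and above $V^{9/20}$ in case (iii). Comparing it with this threshold therefore certifies either $x\notin K$ or $\operatorname{dist}(x,K)\le2\delta\Omega$. □

**Remark 5.1.** These results are compatible with fast convergence of Newton methods. For $x_1=0$ the terminal condition of the unregularized optimality system reads $X(q,\tau)=x_0$, and $q^TX(q,\tau)=h(q,\tau)$. Under (H2), one accurate evaluation of this residual is therefore already #P-hard.

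## 6 An example

Consider $N\geq2$ unit masses on a line. Neighbors are joined by unit springs, and a force $|u|\le1$ acts on the first mass. The stiffness matrix is tridiagonal with nonzero off-diagonal entries, so the system is controllable. It has one rigid mode and the frequencies

$$
\omega_j=2\sin\frac{j\pi}{2N},\qquad 1\le j<N .
$$

Thus (H1) holds. For $N=2$, Theorem 3.1 gives a polynomial algorithm for the minimal time to the origin.

For $N\ge3$ the ratio $\omega_2/\omega_1=2\cos(\pi/2N)$ is an algebraic integer in $(1,2)$, and hence irrational. All hardness statements of Theorems 3.1, 4.1 and 5.1 apply. In particular they hold for the system

$$
\ddot y_1=y_2-y_1+u,\qquad \ddot y_2=y_1-2y_2+y_3,\qquad \ddot y_3=y_2-y_3 .
$$

If the middle mass is changed to a rational number $m_2>0$, the frequencies become $1$ and $\sqrt{1+2/m_2}$. The minimal time to the origin is then computable in polynomial time if $1+2/m_2$ is the square of a rational number, as for $m_2=2/3$. For every other rational $m_2>0$ it is #P-hard.
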